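# Sharp step-size conditions for a hierarchical block-coordinate forward-backward algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel forward-backward schemes can be written as block-coordinate methods that update nested groups of blocks in parallel. Their existing deterministic analysis makes every iteration a descent step. We determine how far the resulting step-size condition can be relaxed when the smooth term is convex, block $\ell$ is updated once every $m^{\ell-1}$ iterations, and each block has a fixed step size. Let $\delta_\ell$ be that step size times the block Lipschitz constant. With non-convex regularizers, the known condition $\sum_\ell\delta_\ell<1$ is sharp. With convex regularizers, summability is unnecessary: $\delta_\ell\le c/\log(\ell+1)$ makes every cycle decrease the objective, for any number of levels, and gives convergence for coercive Kurdyka-Łojasiewicz functions. This logarithm is optimal. For every non-increasing sequence with $\delta_\ell\log\ell$ unbounded, we construct a smooth, convex, coercive, semi-algebraic function, with finitely many levels, on which the objective values tend to $+\infty$. In particular, the deterministic rule can diverge with steps for which the random rule with the same activation frequencies converges.

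## 1 Introduction

We study the step sizes that a block-coordinate method can use on the problem

$$
\min_{x=(x_1,\dots,x_L)\in\mathcal H}\ \Psi(x):=f(x)+\sum_{\ell=1}^L g_\ell(x_\ell),
$$

where $\mathcal H=\mathcal H_1\oplus\dots\oplus\mathcal H_L$ is a Euclidean space, $f$ is convex and smooth, and each $g_\ell$ is proper and lower semicontinuous. In wavelet-based restoration, $f$ is the data term and the blocks are resolution levels, ordered from coarse to fine.

**State-of-the-art on deterministic rules.** Cyclic and essentially cyclic methods that update one block at a time admit steps of the order of the inverse block Lipschitz constants [2, 3, 4]. Briceño-Arias, Gonçalves, Lauga, Pustelnik and Riccietti [1] extended the non-convex theory to parallel updates with their algorithm FLEX-BC-PG. They also showed that a two-level forward-backward scheme for wavelet deblurring is an instance of it.

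Their steps are fitted to the smoothness of the active group, so that every iteration decreases $\Psi$. A recent extension to randomized and history-dependent subsets also requires a majorant on every admissible group [5], and the multiresolution experiments of [6] use one step computed from the global Lipschitz constant. With a fixed step per block, such conditions are dictated by the full update, however rarely it occurs.

**State-of-the-art on stochastic rules.** Under independent sampling, descent in expectation suffices. The expected separable overapproximation [7, 8, 9] therefore gives little weight to rare large groups. It is natural to ask whether a deterministic rule with the same frequencies has the same advantage. Known negative results do not settle this: [10] compares the rates of convergent serial methods, and the coordinate-descent counterexamples of [11, 12] use exact minimization and have non-increasing objective values.

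**Contribution: the admissible steps of a hierarchical rule.** Fix an integer $m\ge2$ and update block $\ell$ whenever $m^{\ell-1}$ divides the iteration number. Let $\delta_\ell$ be the fixed step of block $\ell$ times its Lipschitz constant. In terms of these constants, the conditions of [1] read $\sum_\ell\delta_\ell<1$, or $\sum_\ell\delta_\ell<2$ for convex regularizers. We prove the following for coercive Kurdyka-Łojasiewicz (KŁ) problems with convex $f$.

1. With convex $g_\ell$, the condition $\delta_\ell\le c/\log(\ell+1)$ ensures convergence, where $c$ depends only on $m$ (Theorem 3.6). For equal $\delta_\ell$, this enlarges the known range by a factor of order $L/\log L$.
2. The logarithm is optimal. If $\delta_1,\delta_2\ge\eta$, the other $\delta_\ell$ are at least $C_\eta/\log L$, and $L$ is large, the algorithm can diverge on a smooth convex problem (Theorem 4.1).
3. With non-convex $g_\ell$, the constant $1$ cannot be increased, for any $L$ and $m$, even for scalar blocks and quadratic $f$ (Theorem 4.2).

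These are worst-case statements over all couplings between blocks. For weakly coupled blocks, the cross Lipschitz constants of [1] can give better conditions.

Several tools are borrowed. The divergent example uses smooth convex interpolation [13]. The convergence proof adapts the Fourier estimate of half a time derivative for parabolic equations [14], multiscale affine approximation [15], sparse families of intervals [16], and hole filling [17].

**Outline.** Section 2 describes the algorithm. Section 3 proves convergence. Section 4 gives the two counterexamples and the resulting characterization. The appendices contain two standard lemmas and treat the stochastic rule and quadratic problems.

**Notations.** Superscripts index iterations and subscripts index blocks. We write $\operatorname{prox}_g(p)=\operatorname{Argmin}_z\{g(z)+\frac12\|z-p\|^2\}$, and $\operatorname{avg}$ for an arithmetic mean. We use the KŁ property as defined in [2]. It holds for every proper, lower semicontinuous, semi-algebraic function.

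## 2 Hierarchical block-coordinate forward-backward algorithm

### 2.1 Setting

Set $h_\ell=m^{\ell-1}$ and $K=h_L$. Given steps $\tau_\ell>0$ and $x^1\in\operatorname{dom}\Psi$, iterate for $n=1,2,\dots$

$$
\begin{cases}
x_\ell^{n+1}\in\operatorname{prox}_{\tau_\ell g_\ell}\big(x_\ell^n-\tau_\ell\nabla_\ell f(x^n)\big)&\text{if }h_\ell\text{ divides }n,\\
x_\ell^{n+1}=x_\ell^n&\text{otherwise.}
\end{cases}\tag{1}
$$

The *level* $\operatorname{lev}(n)$ is the largest $\ell\le L$ such that $h_\ell$ divides $n$. The active blocks at iteration $n$ are thus $1,\dots,\operatorname{lev}(n)$. A cycle has $K$ iterations, and we write $\bar x^k=x^{kK+1}$.

This is an instance of FLEX-BC-PG. For $L=m=2$, the rule is that of the two-level algorithm in [1, Section 4]. For general $L$, it uses each group with the same frequency as the stochastic V-scheme of [1, Appendix B] with conditional probabilities $1/m$.

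**Assumption 1.** The function $f:\mathcal H\to\mathbb R$ is convex and differentiable, and $\nabla_\ell f$ is $\beta_\ell$-Lipschitz with respect to $x_\ell$, where $\beta_\ell>0$. Each $g_\ell$ is proper, lower semicontinuous and bounded below.

**Assumption 2.** The function $\Psi$ is a coercive KŁ function, and $f$ is bounded below.

Put $\delta_\ell=\tau_\ell\beta_\ell$. In the variables $x_\ell/\sqrt{\tau_\ell}$, all steps equal $1$ and the block Lipschitz constants are $\delta_\ell$. **All proofs use this normalization.**

### 2.2 State-of-the-art step-size conditions

In the normalized variables, define the dual norms

$$
|v|_+=\sum_\ell\sqrt{\delta_\ell}\,\|v_\ell\|,\qquad |u|_*=\max_\ell\frac{\|u_\ell\|}{\sqrt{\delta_\ell}}.
$$

By Lemma A.1,

$$
\tfrac12|\nabla f(y)-\nabla f(x)|_*^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac12|y-x|_+^2.\tag{2}
$$

Hence the cross Lipschitz constants of [1, Assumption A4] can be taken equal to $\sqrt{\delta_\ell\delta_j}$, and rank-one quadratics attain these values. The constant that [1] assigns to a full update is then $\sum_\ell\delta_\ell$. Under Assumptions 1 and 2, [1, Theorem 3.9 and Proposition 3.11] give convergence to a critical point when $\sum_\ell\delta_\ell<1$. For convex $g_\ell$, sufficient decrease holds when $\sum_\ell\delta_\ell<2$ [1, Lemma 3.12].

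## 3 Convergence with convex regularizers

In this section Assumption 1 holds, the $g_\ell$ are convex, and

$$
\delta_\ell=c\,\omega_\ell,\qquad \omega_\ell=\frac1{\log(\ell+1)},\qquad 0<c\le1.
$$

This covers $\delta_\ell\le c\,\omega_\ell$, since Lipschitz constants may be enlarged. The constants $C,C_1,C_2,C_3$ depend only on $m$. We use $\omega_\ell\le2\omega_{\ell+1}$ and, for every fixed $a>0$,

$$
\sup_{j\ge1}\ \sum_{\substack{1\le i\le j\\ j-i\le a\log(j+1)}}\omega_i<\infty.\tag{3}
$$

Indeed, for large $j$ every index in this sum is at least $j/2$.

The idea is to show that the steps taken in a cycle control the subgradients throughout that cycle. This prevents the motion from concentrating just before a large parallel update.

### 3.1 Preliminaries

Consider one cycle, indexed by $J=\{1,\dots,K\}$. For $1\le i\le L$, an *$i$-cell* is a set $\{a+1,\dots,a+h_i\}\subset J$ with $h_i\mid a$. For $i\ge2$ it has $m$ children, which are $(i-1)$-cells. The blocks $x_\ell^t$ with $\ell\ge i$ are constant as $t$ ranges over an $i$-cell $I$. For such a cell we write $\omega_I=\omega_i$.

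Set $s^n=x^{n+1}-x^n$, $u^n=\nabla f(x^n)$, and

$$
e_\ell^n=g_\ell(x_\ell^n)-g_\ell(x_\ell^{n+1})-\langle u_\ell^n,s_\ell^n\rangle,\qquad e^n=\sum_\ell e_\ell^n,
$$

$$
E_\ell=\sum_{n\in J}e_\ell^n,\qquad E=\sum_\ell E_\ell,\qquad X=\tfrac12\sum_{n\in J}|s^n|_+^2.
$$

By (2),

$$
\Psi(x^{n+1})\le\Psi(x^n)-e^n+\tfrac12|s^n|_+^2.\tag{4}
$$

Our aim is to prove $X\le E/2$.

If block $\ell$ is active at $n$, then $\xi=-s_\ell^n-u_\ell^n\in\partial g_\ell(x_\ell^{n+1})$. Moreover,

$$
g_\ell(x_\ell^n)-g_\ell(x_\ell^{n+1})+\langle\xi,s_\ell^n\rangle=e_\ell^n-\|s_\ell^n\|^2.
$$

Consequently $e_\ell^n\ge\|s_\ell^n\|^2$, and for both $y=x_\ell^n$ and $y=x_\ell^{n+1}$,

$$
g_\ell(z)\ge g_\ell(y)+\langle\xi,z-y\rangle-e_\ell^n\qquad(z\in\mathcal H_\ell).\tag{5}
$$

**Approximate subgradients.** For $t$ in the $\ell$-cell $\{a+1,\dots,a+h_\ell\}$, define a reference time $r=r_\ell(t)$. Take $r=a+h_\ell$ if this time has level exactly $\ell$, and $r=a$ otherwise. In both cases $r\in J$, $\operatorname{lev}(r)=\ell$, and $x_\ell^t\in\{x_\ell^r,x_\ell^{r+1}\}$.

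A time $r$ of level $\ell$ serves at most $2h_\ell$ values of $t$. They all lie in the $(\ell+1)$-cell containing $r$, which we call $I_r$. For $\ell=L$ we set $I_r=J$. With $r=r_\ell(t)$, put

$$
G_\ell^t=u_\ell^t-u_\ell^r-s_\ell^r,\qquad \varepsilon_\ell^t=e_\ell^r,\qquad
W_\ell=\frac1{h_\ell}\sum_{t\in J}\|G_\ell^t\|^2,\qquad W=\sum_\ell W_\ell.
$$

For an $i$-cell $I$, let $\varepsilon(I)=\operatorname{avg}_{t\in I}\sum_{\ell<i}\varepsilon_\ell^t$. Then

$$
\sum_{t\in J}\varepsilon_\ell^t\le2h_\ell E_\ell,\qquad
\sum_I\varepsilon(I)\le2\sum_\ell E_\ell\sum_{i>\ell}m^{\ell-i}\le2E.\tag{6}
$$

Define $D(t,t')=\Psi(x^t)-\Psi(x^{t'})-\langle G^{t'},x^t-x^{t'}\rangle$. If $t$ and $t'$ lie in the same $i$-cell, (2) and (5) give

$$
D(t,t')\ge\tfrac12|u^t-u^{t'}|_*^2-\sum_{\ell<i}\varepsilon_\ell^{t'}.\tag{7}
$$

Finally, set $v_\ell^t=s_\ell^n/h_\ell$ for $t$ in the $\ell$-cell ending at $n$. Then $\sum_{t\in J}\|v_\ell^t\|^2\le E_\ell/h_\ell$.

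### 3.2 A subgradient bound independent of the number of levels

**Lemma 3.1 (Mean oscillation).** *Let $Q(I)=\operatorname{avg}_{t,t'\in I}|D(t,t')|$. Then*

$$
\sum_I\omega_IQ(I)\le C(E+\sqrt{WE}).
$$

*Proof.* Singletons contribute nothing. Extend $G$, $s$ and $v$ periodically from $J$ to $\mathbb Z$, and set

$$
P_\ell(t,d)=\langle G_\ell^{t+d}-G_\ell^t,\ s_\ell^t+\dots+s_\ell^{t+d-1}\rangle.
$$

Let $M_i=\lceil2\log_2(i+1)\rceil+2$, so that $\sum_i m^{-M_i}\le1/4$. For $2\le i\le L$, call an $i$-cell *exceptional* if its last element is $K$ or a multiple of $h_im^{M_i}$.

At scale $i$, consider the pairs $(t,d)$ with $t\in J$ and $1\le d<h_i$. Discard a pair if $t$ lies in an exceptional $i$-cell and $t+d$ lies beyond that cell. We bound from both sides the sum over $\ell$ of

$$
T_\ell=\sum_{i=\ell+1}^L\frac{\omega_i}{h_i^2}\sum_{(t,d)\text{ retained at scale }i}P_\ell(t,d).
$$

**1. The sum over all pairs.** Use the unitary Fourier transform on $\mathbb Z/K\mathbb Z$, with frequencies $\vartheta\in(-\pi,\pi]$. Parseval's identity gives

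$$
\Big|\sum_{t\in J}P_\ell(t,d)\Big|\le\sum_{\vartheta\ne0}\frac{2\sin^2(d\vartheta/2)}{|\sin(\vartheta/2)|}\,\|\hat G_\ell(\vartheta)\|\,\|\hat s_\ell(\vartheta)\|.
$$

After summation over $d$ and $i$ with the weights $\omega_i/h_i^2$, the multiplier is at most

$$
C\sum_{i>\ell}\min\Big(h_i|\vartheta|,\frac1{h_i|\vartheta|}\Big)\le\frac C{1+h_\ell|\vartheta|}.
$$

Since $s_\ell$ is supported on multiples of $h_\ell$, its transform is constant on each coset of $(2\pi/h_\ell)\mathbb Z$. A coset contains $h_\ell$ frequencies, over which $(1+h_\ell|\vartheta|)^{-2}$ sums to at most $C$. Hence

$$
\sum_\vartheta\frac{\|\hat s_\ell(\vartheta)\|^2}{(1+h_\ell|\vartheta|)^2}\le \frac{CE_\ell}{h_\ell}.
$$

By Cauchy-Schwarz, the weighted sum over all pairs is at most $C\sqrt{W_\ell E_\ell}$ in absolute value.

**2. The discarded pairs.** For an exceptional cell $I$, let $I^\circ$ be $I$ minus the exceptional cells strictly inside it. Those that end at the last element of $I$ lie in its last child. The others cover at most a fraction $\sum_i m^{-M_i}\le1/4$ of $I$. Thus $|I^\circ|\ge|I|/4$, and the sets $I^\circ$ are pairwise disjoint.

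Let $\mathcal MG_\ell(t)$ be the supremum of the averages of $\|G_\ell\|$ over integer intervals containing $t$, and define $\mathcal Mv_\ell$ likewise. Let $I^*$ be the union of $I$ and its translate by $|I|$. The pairs discarded at $I$ contribute in absolute value at most

$$
C|I|\,\big(\operatorname{avg}_{I^*}\|G_\ell\|\big)\big(\operatorname{avg}_{I^*}\|v_\ell\|\big)\le C\sum_{t\in I^\circ}\mathcal MG_\ell(t)\,\mathcal Mv_\ell(t).
$$

By the Hardy-Littlewood theorem, $\mathcal M$ is bounded on $\ell^2(\mathbb Z/K\mathbb Z)$ by an absolute constant. Summing over $I$ again gives $C\sqrt{W_\ell E_\ell}$. Therefore

$$
\sum_\ell T_\ell\le C\sqrt{WE}.\tag{8}
$$

**3. The retained pairs.** If $t$ and $t'=t+d$ lie in the same $i$-cell $I$, then $\sum_{\ell<i}P_\ell(t,d)=D(t,t')+D(t',t)$. By (7), these pairs together contribute at least $\omega_I(Q(I)-2\varepsilon(I))$ to $\sum_\ell T_\ell$.

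Any other retained pair crosses the end $n$ of exactly one $i$-cell, and $i\le\operatorname{lev}(n)<i+M_i$. Put $Z=\sum_{\ell\ge i}\sqrt{\delta_\ell}\|s_\ell^n\|$, so that $Z^2\le M_i\delta_ie^n\le Ce^n$. Applying (2) and (5) in both directions gives

$$
\sum_{\ell<i}\big(P_\ell(t,d)+\varepsilon_\ell^t+\varepsilon_\ell^{t'}\big)\ge|u^t-u^{t'}|_*^2-Z\,|u^t-u^{t'}|_*\ge-\frac{Z^2}4.
$$

At scale $i$, at most $h_i^2$ pairs cross a given $n$, and each time is an endpoint of at most $2h_i$ pairs. By (6) and (3), the crossing pairs contribute at least

$$
-CE-C\sum_{n\in J}e^n\sum_{i:\ i\le\operatorname{lev}(n)<i+M_i}\omega_i\ \ge\ -CE.
$$

Combining these bounds with (6) and (8) proves the lemma. ∎

The reference times are single points, so we also need a pointwise estimate. Put $A_I(t)=\operatorname{avg}_{t'\in I}D(t,t')$. Let $B(I)$ be the maximum of $|A_I(t)-A_{I'}(t)|$ over $t\in I$ and the children $I'$ of $I$, with $B(I)=0$ for singletons.

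**Lemma 3.2 (Pointwise oscillation).** $\sum_I\omega_IB(I)\le C(E+\sqrt{WE})$.

*Proof.* Let $I$ be an $i$-cell with a child $I'$. On $I$,

$$
\phi(t):=A_I(t)-A_{I'}(t)=\text{const}+\sum_{\ell<i}\langle\operatorname{avg}_{I'}G_\ell-\operatorname{avg}_IG_\ell,\ x_\ell^t\rangle,
$$

and $\operatorname{avg}_I|\phi|\le(m+1)Q(I)$.

Let $\gamma_\ell(I)=\max_{I'}\|\operatorname{avg}_{I'}G_\ell-\operatorname{avg}_IG_\ell\|$. Let $\zeta_\ell(I)$ be the uniform distance on $I$ from $t\mapsto x_\ell^t$ to the affine functions of $t$. The modulus of a real affine function is at least half its maximum on at least a quarter of $I$, so its maximum is at most $8$ times its mean. Hence

$$
B(I)\le8(m+1)Q(I)+9\sum_{\ell<i}\gamma_\ell(I)\zeta_\ell(I).\tag{9}
$$

For a sequence $w$, let $\Delta_Iw$ equal $\operatorname{avg}_{I'}w-\operatorname{avg}_Iw$ on each child $I'$, and zero outside $I$. These are orthogonal components of $w$ in $\ell^2(J)$. Thus

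$$
\sum_I|I|\gamma_\ell(I)^2\le m\,h_\ell W_\ell.\tag{10}
$$

Write $I=\{a+1,\dots,a+h_i\}$, with $i>\ell$. The vector $x_\ell^t-x_\ell^{a+1}$ differs from $\sum_{a<t'\le t}v_\ell^{t'}$ by at most $\max_{n\in I}\|s_\ell^n\|$. On $I$, expand

$$
v_\ell=\operatorname{avg}_Iv_\ell+\sum_{I''\subset I}\Delta_{I''}v_\ell.
$$

The first term has affine partial sums. The partial sum of $\Delta_{I''}v_\ell$ up to $t$ vanishes unless $t\in I''$, and its norm is at most $|I''|^{1/2}\|\Delta_{I''}v_\ell\|_2$. Cauchy-Schwarz along the cells containing $t$ yields

$$
\frac{\zeta_\ell(I)^2}{|I|}\le\frac2{|I|}\sum_{n\in I}\|s_\ell^n\|^2+C\sum_{I''\subset I}\Big(\frac{|I''|}{|I|}\Big)^{1/2}\|\Delta_{I''}v_\ell\|_2^2.
$$

Summed over all $i$-cells with $i>\ell$, the right-hand side is at most $CE_\ell/h_\ell$. With (10), the sum of $\gamma_\ell(I)\zeta_\ell(I)$ over these cells is at most $C\sqrt{W_\ell E_\ell}$. We conclude by (9) and Lemma 3.1. ∎

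**Proposition 3.3 (Subgradient bound).** $W\le CE$.

*Proof.* With $r=r_\ell(t)$, we have $\|G_\ell^t\|^2\le2e_\ell^r+2\delta_\ell|u^r-u^t|_*^2$. Use (7), then telescope from $A_{\{r\}}(r)=0$:

$$
\tfrac12\operatorname{avg}_{t\in I_r}|u^r-u^t|_*^2\le\varepsilon(I_r)+A_{I_r}(r)\le\varepsilon(I_r)+\sum_{I:\ r\in I\subset I_r}B(I).
$$

Therefore

$$
W\le4E+4m\sum_{r\in J}\delta_{\operatorname{lev}(r)}\Big(\varepsilon(I_r)+\sum_{I:\ r\in I\subset I_r}B(I)\Big).
$$

If $r\in I\subset I_r$ and $I$ is not a singleton, then $r$ is the last element of a child of $I$. Each cell thus occurs for at most $m$ values of $r$, and for these $\delta_{\operatorname{lev}(r)}\le2\omega_I$. Lemma 3.2 and (6) give $W\le C(E+\sqrt{WE})$, which implies the claim. ∎

Define $\|z\|_L^2=\sum_\ell(h_\ell/K)\|z_\ell\|^2$. Block $\ell$ moves $K/h_\ell$ times per cycle, so Cauchy-Schwarz gives

$$
\|x^t-x^{K+1}\|_L^2\le E\qquad(t\in J).\tag{11}
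$$

**Lemma 3.4 (Gap after one cycle).** *For every $z\in\operatorname{dom}\Psi$,*

$$
\Psi(x^{K+1})-\Psi(z)\le X+C_1\big(E+\sqrt E\,\|z-x^{K+1}\|_L\big).
$$

*Proof.* By (4), $\Psi(x^{K+1})\le\Psi(x^t)+X$. By (5) and the convexity of $f$,

$$
\Psi(x^t)-\Psi(z)\le\langle G^t,x^t-z\rangle+\sum_\ell\varepsilon_\ell^t.
$$

Average over $t\in J$. The last term has mean at most $2E$. The square of the norm of $G^t$ dual to $\|\cdot\|_L$ has mean $W$. Now apply (11) and Proposition 3.3. ∎

### 3.3 Main result: convergence to a minimizer

**Proposition 3.5 (Sufficient decrease over a cycle).** *There is $c\in(0,1]$, depending only on $m$, for which $X\le E/2$ holds for every $L$, every problem and every starting point.*

*Proof.* First suppose that two consecutive cycles satisfy $X\le E/2$ and $X'\le E'/2$. Apply Lemma 3.4 with $z$ the endpoint of the second cycle. By (4) and (11),

$$
E'/2\le E/2+C_1(E+\sqrt{EE'}),\qquad\text{hence}\qquad E'\le C_2E.\tag{12}
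$$

Put $q=C_2/(1+C_2)<1$. This number depends on neither $c$ nor $L$.

We argue by induction on $L$. Assume the claim for fewer than $L$ levels, an empty hypothesis when $L=1$. For an $i$-cell $I$, set

$$
E(I)=\sum_{n\in I}\sum_{\ell\le i}e_\ell^n.
$$

This is the quantity $E$ for one cycle of the $i$-level algorithm, with the blocks above $i$ frozen at their values on $I$. Indeed, updating further blocks in parallel at the last iteration does not affect $e_\ell^n$ for $\ell\le i$.

For $2\le i\le L$, the last two children $I'',I'$ of $I$ correspond to consecutive cycles of the same $(i-1)$-level problem. The induction hypothesis and (12) give $E(I')\le C_2E(I'')$. Since $E(I')+E(I'')\le E(I)$, the last child satisfies $E(I')\le qE(I)$.

Let $n$ have level $j$, and let $I^{(n)}$ be the $j$-cell ending at $n$. Iterating the last inequality gives

$$
\|s_\ell^n\|^2\le q^{j-\ell}E(I^{(n)})\qquad(\ell\le j).
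$$

Split the sum defining $|s^n|_+$ at depth $d_j=\lceil2\log(j+1)/\log(1/q)\rceil$. We obtain

$$
\tfrac12|s^n|_+^2\le\Big(\sum_{\substack{1\le\ell\le j\\ j-\ell<d_j}}\delta_\ell\Big)e^n+\frac{\delta_1\,E(I^{(n)})}{(1-\sqrt q)^2(j+1)^2}.
$$

By (3), the first coefficient is at most $Cc$. For each $j$, the quantities $E(I^{(n)})$ with $\operatorname{lev}(n)=j$ sum to at most $E$. Hence $X\le C_3cE$. The choice $c=\min(1,1/(2C_3))$ closes the induction. ∎

**Theorem 3.6 (Logarithmic steps suffice).** *There are $c,C>0$, depending only on $m$, with the following property. Suppose that Assumption 1 holds, the $g_\ell$ are convex, and $\tau_\ell\beta_\ell\le c/\log(\ell+1)$ for all $\ell$. Then algorithm (1) satisfies the following.*

1. *For every $k\ge0$,*
$$
\Psi(\bar x^{k+1})+\sum_{n=kK+1}^{(k+1)K}\sum_\ell\frac{\|x_\ell^{n+1}-x_\ell^n\|^2}{2\tau_\ell}\le\Psi(\bar x^k).
$$
2. *If $\Psi$ is coercive and $\hat x$ is a minimizer, then for $k\ge1$,*
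$$
\Psi(\bar x^k)-\Psi(\hat x)\le\frac Ck\big(\varrho^2+\Psi(\bar x^0)-\Psi(\hat x)\big),\qquad
\varrho^2=\sup_{\Psi(x)\le\Psi(\bar x^0)}\sum_\ell\frac{h_\ell\|x_\ell-\hat x_\ell\|^2}{K\tau_\ell}.
$$
3. *Under Assumption 2, the sequence $(x^n)$ has finite length and converges to a minimizer.*

*Proof.* Write $E^{(k)}$ for the quantity $E$ of the cycle starting at $\bar x^k$.

**1.** By (4) and Proposition 3.5, $\Psi(\bar x^{k+1})+E^{(k)}/2\le\Psi(\bar x^k)$. Now use $e_\ell^n\ge\|s_\ell^n\|^2$.

**2.** Put $r_k=\Psi(\bar x^k)-\Psi(\hat x)$. If some $r_k$ vanishes, the iterates are constant from then on, so assume that none does. Lemma 3.4 and $E^{(k)}\le2(r_k-r_{k+1})\le2r_0$ give

$$
r_{k+1}^2\le\Lambda(r_k-r_{k+1}),\qquad \Lambda=C(r_0+\varrho^2)\ge r_0.
$$

Thus $1/r_{k+1}-1/r_k\ge1/(\Lambda+r_{k+1})\ge1/(2\Lambda)$, and $r_k\le2\Lambda/k$.

**3.** The last iteration of a cycle updates every block. Its optimality condition gives $\operatorname{dist}(0,\partial\Psi(\bar x^k))\le\nu\sqrt{E^{(k-1)}}$, with $\nu$ independent of $k$. By item 2, $\bar x^k$ approaches the compact set of minimizers. The uniformized KŁ property [1, Lemma 3.2] provides a concave increasing function $\varphi\ge0$ such that $\varphi'(r_k)\operatorname{dist}(0,\partial\Psi(\bar x^k))\ge1$ for large $k$. As in [2], concavity yields

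$$
E^{(k)}\le2\nu\sqrt{E^{(k-1)}}\,\big(\varphi(r_k)-\varphi(r_{k+1})\big),
$$

and therefore $2\sqrt{E^{(k)}}\le\sqrt{E^{(k-1)}}+2\nu(\varphi(r_k)-\varphi(r_{k+1}))$. Summation gives $\sum_k\sqrt{E^{(k)}}<\infty$. The path length in cycle $k$ is at most $\sqrt{KE^{(k)}}$, so $(x^n)$ has finite length. Its limit is a minimizer by item 2. ∎

## 4 Optimality of the step-size conditions

The notation of Section 3 is no longer in force.

### 4.1 Divergence on a smooth convex problem

**Theorem 4.1 (The logarithm is necessary).** *For every $m\ge2$ and $\eta\in(0,1]$, there are $C_\eta$ and $L_\eta$, depending only on $m$ and $\eta$, with the following property. Let $L\ge L_\eta$, and let $\delta_\ell=\tau_\ell\beta_\ell$ satisfy*

$$
\delta_1,\delta_2\ge\eta,\qquad \delta_\ell\ge\frac{C_\eta}{\log L}\quad(3\le\ell\le L).
$$

*Then there are a finite-dimensional problem satisfying Assumptions 1 and 2, with $g_\ell=0$ and $f$ semi-algebraic, and a starting point, such that algorithm (1) gives*

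$$
\bar x^k=\bar x^0+k\bar d,\qquad \Psi(\bar x^k)=\Psi(\bar x^0)+k\bar a
$$

*for some $\bar d\ne0$ and $\bar a>0$.*

The construction has three parts. In the first, groups of about $\log L$ blocks see a nonzero gradient only when they are all active, and they overshoot. In the second, blocks 1 and 2 use the resulting large gradients to prepare the next overshoots and to climb a linear slope. The third part is a counter, which makes all these prescriptions compatible with a single convex function.

*Proof.* Here $C$ denotes constants depending only on $m$ and $\eta$. We look for a function of the form $F(Ax)+\langle b,x\rangle$. We prescribe periodic vectors $p^n$ and let each active block move by

$$
x_\ell^{n+1}=x_\ell^n-(b+A^\top p^n)_\ell.\tag{13}
$$

We arrange that $y^n=Ax^n$ is periodic too. By Lemma A.2, a convex $F$ with $2$-Lipschitz gradient and $\nabla F(y^n)=p^n$ exists if we can find numbers $\phi^n$ such that

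$$
S(t,t'):=\phi^{t'}-\phi^t-\langle y^t,p^{t'}-p^t\rangle-\tfrac14\|p^{t'}-p^t\|^2\ge0\tag{14}
$$

for all $t,t'$ in one period.

**1. Parameters and time slots.** Set

$$
\rho=\frac\eta{12},\quad\mu=\frac{m+\rho}{m+1},\quad\theta=\frac\rho{m+\rho},\quad B=\frac4\theta,\quad\gamma=1+\frac{32B}\theta,
$$

$$
N=\lfloor\tfrac12\log_mL\rfloor,\quad R=m^N,\quad\sigma=\frac\gamma{\sqrt N},\quad K_0=R^{R+2}.
$$

For large $L$, we have $N\ge2$, $\sigma\le1/2$ and $N(R+2)+1\le L$. In particular $K_0$ divides $K$. The period of the construction will be $K_0$.

For $1\le i\le R$, *window $i$* consists of the $N$ blocks with $R^{i+1}\le h_\ell<R^{i+2}$. *Tick $\kappa$* consists of the iterations $(\kappa-1)R<n\le\kappa R$. An *$i$-slot* is a run of $R^i$ ticks ending at a multiple of $R^i$.

The whole period is one $(R+1)$-slot, which we declare free. For $i=R,R-1,\dots,1$, split each free $(i+1)$-slot into its $R$ consecutive $i$-slots. Those numbered $R/m$ and $R/m+1$ form an *event of type $i$*. Declare the other $R-2$ free. The events are disjoint and cover a fraction $1-(1-2/R)^R\ge1/2$ of the ticks.

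The *centre* of an event is the last tick of its first slot. For an event of type $i$, the centre ends at a multiple of $R^{i+2}/m$. All blocks of window $i$ are active at that iteration.

**2. Forces and controls.** We define $G(\kappa),U(\kappa)\in\mathbb R^{R+1}$, with coordinates $0,\dots,R$. For $i\ge1$, put $\nu=R^i$ and $q_i=\gamma^{-2/(\nu-1)}$. On an event of type $i$ with centre $\kappa_0$, use the following values, where $0\le j\le\nu-2$.

| tick | $G_i$ | $U_i$ |
|---|---|---|
| $\kappa_0-\nu+1+j$ | $-(1-q_i^j)/(1-\gamma^{-2})$ | $-1/(1-\gamma^{-2})$ |
| $\kappa_0$ | $-1$ | $-1$ |
| $\kappa_0+1+j$ | $\gamma^2q_i^j-1$ | $-1$ |
| $\kappa_0+\nu$ | $0$ | $0$ |

Elsewhere set $G_i=U_i=0$. Direct substitution gives

$$
G_i(\kappa+1)=G_i(\kappa)-(1-q_i)\big(G_i(\kappa)-U_i(\kappa)\big)+\gamma^2\,\mathbf 1_{\{\kappa\text{ is a centre of type }i\}}.\tag{15}
$$

At ticks divisible by $R^i$, the coordinate $G_i$ vanishes except at centres of type $i$.

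Finally, set $G_0=B$ and $U_0=\frac\theta2\|G\|$. Since the events are disjoint,

$$
B\le\|G\|\le C,\qquad \|U\|\le\tfrac\theta2\|G\|+2\le\theta\|G\|.\tag{16}
$$

In the third row of the table, $G_i\ge\gamma-1$ when $j\le(\nu-1)/2$. These ticks make up at least a quarter of each event, hence at least an eighth of the period. Therefore

$$
\operatorname{avg}_\kappa U_0(\kappa)\ge\theta(\gamma-1)/16=2B.\tag{17}
$$

**3. Variables.** Block 1 is a vector $z\in\mathbb R^{R+1}$ and block 2 is a vector $z'\in\mathbb R^{R+1}$. Each block $\ell$ in a window contains a scalar $a_\ell$. For each $\ell$ with $R\le h_\ell<K_0$, we place a scalar $c_\ell$ in block $\ell$ and a scalar $c'_\ell$ in block $\ell+1$. Each remaining block is one dummy scalar, which stays at $0$.

Since $1-q_i\le2\log\gamma/(R^i-1)$, we have

$$
\alpha_i:=\sqrt{\frac{m(1-q_i)}{\mu R}}\le\frac CR.
$$

With $\lambda$ chosen in step 6, define

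$$
Ax=\Big(\tfrac{\sqrt\eta}2(z-z'),\ \ \big(\alpha_iz_i+\sigma\textstyle\sum_{\ell\in\text{window }i}a_\ell\big)_{1\le i\le R},\ \ \big(\sigma(c_\ell-c'_\ell)\big)_\ell\Big),
$$

$$
\langle b,x\rangle=Bz_0+\lambda\sum_\ell c'_\ell.
$$

The map $A$ is onto, so we may prescribe $y^1$. We treat its three components separately, writing $y,p,\phi,S$ for the component at hand. The three functions $S$ add up to (14).

In the second component, prescribe $p_i^n=G_i(\kappa)/\alpha_i$ throughout tick $\kappa$. In the first, write $p^n=2\pi^n/\sqrt\eta$. By (13), $z$ moves by $-(G+\pi^n)$ at every iteration, and $z'$ moves by $\pi^n$ when $m\mid n$.

**4. The first component.** Within a tick, put

$$
w=-\mu(G-U),\qquad v=\frac{G+2w}{m-1},\qquad
\pi^n=\begin{cases}w&\text{if }m\mid n,\\-G-v&\text{otherwise.}\end{cases}
$$

Over each group of $m$ iterations ending at a multiple of $m$, both $z$ and $z'$ move by $w$. Starting from $y^1=0$, we get $y=\frac{\sqrt\eta}2(j-1)v$ at the $j$-th iteration of each group.

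Let $\chi=mG+(m+1)w=-\rho G+(m+\rho)U$. By (16), $\|\chi+\rho G\|\le\rho\|G\|$, that is, $-\langle G,\chi\rangle\ge\|\chi\|^2/(2\rho)$. Since $G+2w=(2\chi-(m-1)G)/(m+1)$,

$$
\langle G+2w,\chi\rangle\ge\frac{\|\chi\|^2}{6\rho}=\frac2\eta\|\chi\|^2.\tag{18}
$$

The two values of $p$ in the tick differ by $\Delta=2\chi/((m-1)\sqrt\eta)$. Set $\phi^n=\langle y^n,\Delta\rangle-\frac14\|\Delta\|^2$ if $m\mid n$, and $\phi^n=0$ otherwise.

For $t,t'$ in the same tick, $S(t,t')$ vanishes unless $m\mid t'$ and $t$ has position $j<m$ in its group. In that case, by (18),

$$
S(t,t')=\frac{(m-j)\langle G+2w,\chi\rangle-2\|\chi\|^2/\eta}{(m-1)^2}\ge0.
$$

For different ticks, $S\ge-C$, because $y$, $p$ and $\phi$ are bounded by $C$.

**5. The second component.** Start from $y^1=p^1$. During a tick, $z$ moves by $(R/m)w$. This changes $y_i$ by $-(1-q_i)(G_i-U_i)/\alpha_i$.

The variables $a_\ell$ of window $i$ are active only at the ends of ticks divisible by $R^i$, so they move only at centres of type $i$. There, all $N$ of them move by $\sigma/\alpha_i$, which adds $\gamma^2/\alpha_i$ to $y_i$. By (15), $y=p$ at the first iteration of every tick. In particular $y$ is periodic.

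Each step of $z$ has norm at most $C$, so $\|y^n-p^n\|\le CR\max_i\alpha_i\le C$ at all times. With $\phi^n=\frac12\|p^n\|^2$,

$$
S(t,t')=\tfrac14\|p^{t'}-p^t\|^2-\langle y^t-p^t,p^{t'}-p^t\rangle\ge-\|y^t-p^t\|^2\ge-C.
$$

This expression vanishes within a tick.

The first two components together thus satisfy $S\ge0$ within ticks and $S\ge-C_0$ between ticks, where $C_0$ depends only on $m$ and $\eta$.

**6. The third component.** For $Y>0$, set

$$
\lambda=\frac Y\sigma\Big(1-(1-2\sigma^2)(1-\sigma^2)^{m-1}\Big).
$$

Start from $y_\ell^1=Y$, and take $p=y$ and $\phi=\frac12\|y\|^2$. An iteration of level $\ell$ multiplies $y_\ell$ by $1-\sigma^2$. An iteration of higher level maps it to $(1-2\sigma^2)y_\ell+\sigma\lambda$. Hence $y_\ell^n=Y(1-\sigma^2)^j$, where $j$ is the digit of weight $h_\ell$ in the base-$m$ expansion of $n-1$.

Here $S(t,t')=\frac14\|y^t-y^{t'}\|^2\ge0$. If $t$ and $t'$ lie in different ticks of the period, at least one of these digits differs, so

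$$
S(t,t')\ge\tfrac14Y^2\sigma^4(3/4)^{2m}.
$$

Choose $Y$ to make the right-hand side equal to $C_0$. Then $Y\le CN$, and (14) holds for the sum of the three components.

**7. The orbit goes uphill.** Let $d=x^{K_0+1}-x^1$. The increments (13) are periodic, so $x^{n+K_0}=x^n+d$. Moreover $Ad=0$.

By (17), the coordinate $z_0$ increases by at least $\mu BK_0/m$ per period. The variables $c'_\ell$ make at most $K_0/R$ moves in total. Each move has size at most $2Y/\sigma$, and $0<\lambda\le Y/\sigma$. Hence

$$
\langle b,d\rangle\ge K_0\Big(\frac{\mu B^2}m-\frac{CN^3}{m^N}\Big)>0
$$

when $L$ is large.

**8. Coercivity and smoothness.** Let $P=\operatorname{conv}\{x^1,\dots,x^{K_0}\}+\mathbb R_+d$ and $\epsilon=\min(\eta/4,\sigma^2)$. Define

$$
f(x)=F(Ax)+\langle b,x\rangle+\frac\epsilon2\operatorname{dist}(x,P)^2.
$$

This function is convex, differentiable and semi-algebraic. The orbit lies in $P$, so (13) is algorithm (1) for $f$. Each period increases $f$ by $\langle b,d\rangle$.

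The sum of the first two terms has an affine minorant with slope $b'=b+A^\top p^1$, and $\langle b',d\rangle=\langle b,d\rangle$. Write any $x$ as $x'+td+r$, with $x'\in\operatorname{conv}\{x^1,\dots,x^{K_0}\}$, $t\ge0$ and $\|r\|=\operatorname{dist}(x,P)$. Then

$$
f(x)\ge\text{const}+t\langle b,d\rangle-\|b'\|\|r\|+\tfrac\epsilon2\|r\|^2,
$$

so $f$ is coercive.

The Lipschitz constants of blocks 1 and 2 are at most $2(\eta/4+\max_i\alpha_i^2)+\epsilon$, which is at most $\eta$ for large $L$. Every other block has at most three scalars. Unless it is a dummy block, they enter distinct coordinates of $Ax$ with coefficients $\pm\sigma$. Its Lipschitz constant is therefore at most $2\sigma^2+\epsilon\le3\gamma^2/N\le C_\eta/\log L$. ∎

### 4.2 Non-convex regularizers

A non-convex regularizer can have a discontinuous proximity operator. Very small moves can then trigger a jump of all blocks at the full update.

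**Theorem 4.2 (The condition of [1] is sharp).** *Let $m\ge2$, $L\ge1$ and $\sum_\ell\delta_\ell>1$. There is a problem satisfying Assumptions 1 and 2, with scalar blocks, $f$ a convex quadratic, and each $g_\ell$ of finite domain, on which algorithm (1) has an orbit $\bar x^k=(-1)^k\bar x^0\ne0$. Every proximal subproblem along this orbit has a unique solution.*

*Proof.* Let $j$ be the first index with $\delta_1+\dots+\delta_j>1$. Fixing the later blocks at $0$ through their regularizers, we may construct the example for $j$ levels. We first treat the case $j=L$, and return to $j<L$ at the end.

Choose $0<a_\ell\le\delta_\ell$ with

$$
\sum_{\ell<L}a_\ell<1<\sum_{\ell\le L}a_\ell.\tag{19}
$$

Write $b_\ell=\sqrt{a_\ell}\,x_\ell$ and $y=\sum_\ell b_\ell$, and let $f=y^2/2$. The argument of the $\ell$-th proximity operator is $(b_\ell-a_\ell y)/\sqrt{a_\ell}$.

For small $\epsilon>0$, let $w^n=\epsilon(1-n/K)$ for $1\le n<K$, and $w^K=-\epsilon$. Set $b_\ell^K=a_\ell-\epsilon$ for $\ell<L$, and choose $b_L^K$ so that $y^K=1$. By (19), all these numbers are positive and $b_L^K-a_L<0$.

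For $n=K-1,\dots,1$, keep $b_\ell^n=b_\ell^{n+1}$ for the inactive blocks, and solve

$$
b_\ell^n=a_\ell y^n+w^n
$$

for the active ones. The solution is unique because the active $a_\ell$ sum to less than $1$.

We claim that $b_\ell^n>b_\ell^{n+1}$ for every active $\ell$. By backward induction, $y^{n+1}\ge y^{n+h_\ell}$. Since $b_\ell^{n+1}=b_\ell^{n+h_\ell}$ and $w$ is strictly decreasing,

$$
b_\ell^n-b_\ell^{n+1}=a_\ell(y^n-y^{n+h_\ell})+w^n-w^{n+h_\ell}>a_\ell(y^n-y^{n+1}).
$$

Summing over the active blocks gives $y^n>y^{n+1}$, and the claim follows.

Extend the sequence by $b^{n+K}=-b^n$. For $\ell<L$, the inputs $b_\ell-a_\ell y$ at the updates before time $K$ decrease strictly within $(0,\epsilon)$. The corresponding outputs decrease strictly within $(0,b_\ell^1)$. The last input, $-\epsilon$, has output $-b_\ell^1$. The second cycle has the opposite inputs and outputs. Thus the output is a strictly increasing function of the input. The same holds for block $L$, whose two outputs have the signs of their inputs.

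Any finite strictly increasing correspondence $p_i\mapsto z_i$ is realized by a proximity operator. Indeed, list the pairs in increasing order and define

$$
\psi(z_1)=0,\qquad \psi(z_{i+1})-\psi(z_i)=\tfrac12(z_{i+1}-z_i)(p_i+p_{i+1}).
$$

Let $g(z)=\psi(z)-z^2/2$ on these points, and $g=+\infty$ elsewhere. The increments of $\psi(z)-p_iz$ are negative before $z_i$ and positive after it, so $\operatorname{prox}_g(p_i)=\{z_i\}$. Apply this to each block in the variable $x_\ell$. The resulting $\Psi$ is semi-algebraic with finite domain, and the orbit is as stated.

The construction used only (19) and $0<a_\ell\le\delta_\ell$. If $j<L$, we can therefore keep all $L$ blocks and obtain the stated sign alternation. Take $a_\ell=(1+\epsilon')\delta_\ell/\sum_i\delta_i$, which satisfies both requirements for small $\epsilon'>0$. ∎

### 4.3 Some consequences

Fix $m$. Call a positive non-increasing sequence $(a_\ell)_{\ell\ge1}$ *admissible* for a class of problems if there is $c>0$ such that, with $\delta_\ell=ca_\ell$, algorithm (1) converges for every $L$, every problem in the class and every starting point.

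**Corollary 4.3 (Admissible step sequences).** *Among problems satisfying Assumptions 1 and 2, the sequence $(a_\ell)$ is admissible*

1. *for convex regularizers if and only if $\sup_\ell a_\ell\log(\ell+1)<\infty$;*
2. *for general regularizers if and only if $\sum_\ell a_\ell<\infty$.*

*The criterion in item 1 is unchanged if all $g_\ell$ are required to vanish.*

*Proof.* Sufficiency follows from Theorem 3.6 and Section 2.2. If $a_\ell\log(\ell+1)$ is unbounded, fix $c>0$ and put $\eta=\min(1,ca_2)$. Choose $L\ge L_\eta$ with $ca_L\ge C_\eta/\log L$, and apply Theorem 4.1. If $\sum_\ell a_\ell=\infty$, Theorem 4.2 applies for large $L$. ∎

**Remark 4.4.** Fix a common value $\delta_\ell=\delta$ with $0<\delta<2(\sqrt m-1)/(\sqrt m+1)$. For large $L$, Theorem 4.1 gives a smooth convex problem on which algorithm (1) diverges. On that problem, with the same steps and starting point, the stochastic V-scheme converges almost surely (Proposition B.1). For odd $m$ and $\delta\le1$, the deterministic rule also converges on every strongly convex quadratic (Proposition C.1), so a linear stability analysis would miss the divergence.

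## 5 Conclusion

For the geometric hierarchical rule with fixed block steps and a convex smooth term, the step-size condition of [1] is sharp when the regularizers may be non-convex. When they are convex, the exact order among non-increasing step sequences valid for all depths is $1/\log(\ell+1)$.

We have not optimized the constants, and the divergent example needs far more levels than imaging applications use. We also leave open the exact order of the largest *common* value of $\delta_\ell$ that is safe on convex problems with $L$ levels. Our results show that it is at least $c/\log(L+1)$ and tends to $0$.

## Appendix A Supplementary lemmas

**Lemma A.1 (Block descent lemma).** *Under Assumption 1, inequality (2) holds.*

*Proof.* Fix $x$, and let $\psi(y)$ be the middle term of (2). It is convex and nonnegative. A gradient step of size $1/\delta_\ell$ in block $\ell$ decreases it by at least $\|\nabla_\ell\psi(y)\|^2/(2\delta_\ell)$. This proves the left inequality.

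For the right one, let $v=y-x\ne0$ and $\lambda_\ell=\sqrt{\delta_\ell}\|v_\ell\|/|v|_+$. View $v_\ell$ as an element of $\mathcal H$ and sum over $\lambda_\ell>0$:

$$
\psi(y)\le\sum_\ell\lambda_\ell\,\psi(x+v_\ell/\lambda_\ell)\le\sum_\ell\frac{\delta_\ell\|v_\ell\|^2}{2\lambda_\ell}=\tfrac12|v|_+^2.\qquad∎
$$

**Lemma A.2 (Smooth convex interpolation, dual form of [13]).** *If a finite family $(y^t,p^t,\phi^t)$ satisfies (14), there is a convex semi-algebraic function $F$ with $2$-Lipschitz gradient such that $\nabla F(y^t)=p^t$ for all $t$.*

*Proof.* The function

$$
\Phi(p)=\max_t\big\{\phi^t+\langle y^t,p-p^t\rangle+\tfrac14\|p-p^t\|^2\big\}
$$

is semi-algebraic and $\frac12$-strongly convex. By (14), index $t$ attains the maximum at $p^t$, so $y^t\in\partial\Phi(p^t)$. Its Fenchel conjugate $F=\Phi^*$ has the required properties. ∎

## Appendix B The stochastic V-scheme

At each iteration, independently, activate blocks $1,\dots,\Lambda$, where $\mathsf P(\Lambda\ge\ell)=1/h_\ell$ for $1\le\ell\le L$. The next statement is an application of [9].

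**Proposition B.1.** *Suppose that Assumption 1 holds, the $g_\ell$ are convex, and $\Psi$ has a minimizer. Put $\kappa_m=(\sqrt m+1)/(\sqrt m-1)$. If $\max_\ell\delta_\ell<2/\kappa_m$, the iterates converge almost surely to a minimizer.*

*Proof.* Let $v^\Lambda$ be the restriction of $v$ to the active blocks, and let $t_\ell=\sqrt{\delta_\ell/h_\ell}\,\|v_\ell\|$. Then

$$
\mathsf E|v^\Lambda|_+^2=\sum_{\ell,j}m^{-|\ell-j|/2}t_\ell t_j\le\kappa_m\sum_\ell t_\ell^2.
$$

By (2), with $\nu_\ell=\kappa_m\delta_\ell$,

$$
\mathsf Ef(x+v^\Lambda)\le f(x)+\mathsf E\langle\nabla f(x),v^\Lambda\rangle+\tfrac12\sum_\ell\frac{\nu_\ell}{h_\ell}\|v_\ell\|^2.
$$

This is condition S1 of [9]. For convex problems with a minimizer, [9, Theorem 4.9] gives almost sure convergence under S1 when the steps are smaller than $2/\nu_\ell$. ∎

## Appendix C Quadratic problems

**Proposition C.1.** *Let $m$ be odd, $g_\ell=0$, and $f$ a strongly convex quadratic. If $\delta_\ell\le1$ for all $\ell$, algorithm (1) converges linearly to the minimizer $\hat x$.*

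*Proof.* Let $H$ be the Hessian, $\Pi_\ell$ the projection onto block $\ell$, and $B_\ell=H^{1/2}\Pi_\ell H^{1/2}$. Then $0\preceq B_\ell\preceq\mathrm{Id}$. An iteration of level $j$ multiplies $H^{1/2}(x-\hat x)$ by $F_j=\mathrm{Id}-\sum_{\ell\le j}B_\ell$. The product $V_j$ of the first $h_j-1$ iteration matrices satisfies $V_1=\mathrm{Id}$ and $V_{j+1}=V_j(F_jV_j)^{m-1}$.

Define $R_1=\mathrm{Id}$, $Y_j=R_jF_jR_j^\top$ and $R_{j+1}=Y_j^{(m-1)/2}R_j$. Then $V_j=R_j^\top R_j$ and

$$
Y_{j+1}=Y_j^m-R_{j+1}B_{j+1}R_{j+1}^\top.\tag{20}
$$

If $\|R_j\|\le1$, this gives $Y_j^m-Y_j^{m-1}\preceq Y_{j+1}\preceq Y_j^m$. On $[-\frac12,1]$ we have $t^{m-1}(1-t)\le\frac38$. By induction, $\|R_j\|\le1$ and the spectrum of $Y_j$ lies in $[-\frac12,1]$ for every $j$.

Suppose that $Y_Lv=v$. Descending through (20) gives $Y_jv=v$ and $B_jR_j^\top v=0$ for all $j$. Hence $R_j^\top v=v$ and $Hv=\sum_jB_jv=0$, so $v=0$. The cycle matrix $F_LV_L$ has the same eigenvalues as $Y_L$, and its spectral radius is therefore less than $1$. ∎
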